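\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,bbm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbbm 1}

\begin{document}

\title{\bf C-MinHash with One Permutation:\\ A Short Proof of the Expectation Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent C-MinHash-$(\pi,\pi)$ estimates the Jaccard similarity with a single random permutation, which first shuffles the data and is then shifted circulantly to produce the hashes. \citet{One} gave an exact formula for the expectation of each collision indicator. Their proof conditions on six hypergeometric counts and works through nine cases.

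\vspace{0.1in}

\noindent In this paper, we obtain the formula from one calculation. We condition on the shuffled support itself, which splits the permutation into two independent uniform bijections. Every summand of the formula is then a product of three elementary probabilities, each computed once. The printed formula has two misprints. We show by examples that both must be repaired, and we prove the repaired formula for all dimensions, data pairs and shifts.
\end{abstract}

\section{Background}

For non-zero vectors $\bm v,\bm w\in\{0,1\}^D$, the Jaccard similarity is the ratio
\begin{align}\label{eq:af}
J=\frac af,\qquad a=|\{i:v_i=w_i=1\}|,\qquad f=|\{i:v_i+w_i\geq1\}|.
\end{align}
MinHash~\citep{Broder97,Broder98} estimates $J$ from $K$ hashes, at the cost of one random permutation per hash. C-MinHash-$(\sigma,\pi)$~\citep{Two} uses two permutations in total, and C-MinHash-$(\pi,\pi)$~\citep{One} uses one; see also \citet{ICML}. With one permutation, the shuffled data and the hash functions are dependent, and the estimator is biased. The main theorem of \citet{One} computes its mean exactly.

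\vspace{0.1in}

Recently, \citet{Kang} simplified the variance analysis for independent $\sigma$ and $\pi$, by viewing a permutation as sampling without replacement. For the mean of C-MinHash-$(\pi,\pi)$, the only earlier proof that we know is the original one.

\vspace{0.1in}

In this paper, we give a shorter proof. We keep three ideas of \citet{One}: describing a collision through the shifted support, summing over the location and the value of the minimum, and asking whether the point with the smallest hash lies in the shifted support. The formula and its notation are also theirs. What we change is the conditioning, so that the permutation can be revealed in three stages with no separate treatment of nine cases. Revealing randomness in stages is the standard principle of deferred decisions~\citep{MR}. The proof uses no result from these references.

\section{Review of MinHash and C-MinHash}

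All permutations are uniformly distributed permutations of $[D]=\{1,\dots,D\}$. MinHash takes independent $\pi_1,\dots,\pi_K$ and sets $h_k(\bm v)=\min_{u:v_u=1}\pi_k(u)$. The hashes of $\bm v$ and $\bm w$ agree exactly when the minimum over the union of their supports is attained in the intersection. This has probability $J$.

\vspace{0.1in}

For the circulant scheme, let $1\leq k\leq K\leq D$, and denote the two shifts by $k$ by
\begin{align*}
i^*=\big((i+k-1)\bmod D\big)+1,\qquad i^\#=\big((i-k-1)\bmod D\big)+1 .
\end{align*}
They are inverse to each other. C-MinHash-$(\sigma,\pi)$ moves entry $u$ of the data to position $\sigma(u)$, and then hashes with $\pi_{\rightarrow k}(i)=\pi(i^\#)$. Thus $h_k(\bm v)=\min_{u:v_u=1}\pi(\sigma(u)^\#)$. For independent $\sigma$ and $\pi$, the map $u\mapsto\pi(\sigma(u)^\#)$ is a uniform permutation, so the collision probability is again $J$.

\section{C-MinHash-$(\pi,\pi)$: The Expectation in Three Stages}

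Taking $\sigma=\pi$ gives the hashes and the estimator studied here:
\begin{align}\label{eq:hash}
h_k(\bm v)=\min_{u:v_u=1}\pi\big(\pi(u)^\#\big),\qquad
\hat J_{\pi,\pi}=\frac1K\sum_{k=1}^K\one\{h_k(\bm v)=h_k(\bm w)\}.
\end{align}
By linearity, it is enough to treat one fixed $k$.

\begin{definition}\label{def}
The \textbf{location vector} $\bm x$ has $x_i=O,\times,-$ when $v_i+w_i=2,1,0$, respectively. Let $\B_1,\B_2,\B_3$ be the corresponding sets of indices. For $j\in[D]$ and $q=1,2,3$, put
\begin{align*}
\A_-(j)=\{i:i^*\leq j\},\qquad \A_+(j)=\{i:i^*>j\},\qquad n_{\pm,q}(j)=|\A_\pm(j)\cap\B_q|.
\end{align*}
The six \textbf{classes} $\A_\pm(j)\cap\B_q$ partition $[D]$. Let $Z=(z_{\pm,q})$ count the elements of a uniform $(D-f)$-subset of $[D]$ in each class. It has the hypergeometric mass function
\begin{align*}
P_j(Z)=\binom{D}{D-f}^{-1}\prod_{q=1}^3\binom{n_{-,q}(j)}{z_{-,q}}\binom{n_{+,q}(j)}{z_{+,q}},
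\end{align*}
whose support we denote by $\Theta_j$.
\end{definition}

We set $\binom nm=0$ unless $0\leq m\leq n$. A fraction with denominator zero is read as $0$; such fractions only occur multiplied by zero.

\begin{theorem}[Theorem 3.1 of \citealp{One}, with two misprints repaired]\label{thm}
Let $1\leq k\leq K\leq D$. For each $j$, let $p=p(j)$ be the index with $j^\#\in\B_p$. Then
\begin{align}\label{eq:main}
\mathbb E[\one\{h_k(\bm v)=h_k(\bm w)\}]
=\sum_{j=1}^D\sum_{Z\in\Theta_j}P_j(Z)\Big\{\sum_{q=1}^3\Psi_q(j)
+\sum_{i\in\B_1,\,i^*=j}\Big(1-\frac{z_{-,1}}{n_{-,1}(j)}\Big)\tilde P_1\Big\},
\end{align}
where, with $\phi_1(y)=\phi_2(y)=1-y$ and $\phi_3(y)=y$,
\begin{align}
\Psi_q(j)={}&\sum_{i\in\B_q,\,i^*>j}\Big(1-\frac{z_{+,q}}{n_{+,q}(j)}\Big)\,
\phi_q\Big(\frac{z_{-,p}}{n_{-,p}(j)}\Big)\,\tilde P_q\,\bar J_q \label{eq:above}\\
&+\sum_{i\in\B_q,\,i^*<j}\Big(1-\frac{z_{-,q}}{n_{-,q}(j)}\Big)\,
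\phi_q\Big(\frac{z_{-,p}}{n_{-,p}(j)-\one\{p=q\}}\Big)\,\tilde P_q\,J^*. \label{eq:below}
\end{align}
Here $r_q=|\B_q|-z_{-,q}-z_{+,q}$, $\ b_0=z_{+,1}+z_{+,2}+z_{+,3}$, and
\begin{gather*}
\tilde P_1=\tilde P_2=\frac1{r_1+r_2}\,
\frac{\binom{b_0}{r_3}\binom{D-j-b_0}{r_1+r_2-1}}{\binom{D-f}{r_3}\binom f{r_1+r_2}},\qquad
\tilde P_3=\frac1{r_3}\,
\frac{\binom{b_0}{r_3-1}\binom{D-j-b_0}{r_1+r_2}}{\binom{D-f}{r_3}\binom f{r_1+r_2}},\\[4pt]
J^*=\frac{a-r_1}{f-r_1-r_2},\qquad
\bar J_q=\frac{r_1-\one\{q=1\}}{D-j-b_0}+\Big(1-\frac{r_1+r_2-\one\{q\neq3\}}{D-j-b_0}\Big)J^*.
\end{gather*}
\end{theorem}

The symbols $p(j)$ and $\phi_q$ abbreviate expressions that \citet{One} write with indicators. Otherwise the formula differs from the printed one in two places.
\begin{itemize}
\item[(R1)] The last sum in \eqref{eq:main} is restricted to $i^*=j$. The printed sum runs over all $i\in\B_1$, with denominator $n_{-,1}(i^*)$.
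\item[(R2)] For $q=3$, line \eqref{eq:below} uses $\phi_3(y)=y$. The printed line has $1-y$ in its place.
\end{itemize}
Section~\ref{sec:repairs} shows that the identity is false if either repair is omitted. Both repairs agree with the original derivation: see Case 1b and the weights in the first line of Case 3c there.

\vspace{0.1in}

The proof is in Appendix~\ref{sec:proof}. Let $T$ be the shuffled support, shifted back by $k$. Once $T$ is known, the only constraint on $\pi$ is that it maps the support onto a known set. We reveal $T$, then $\pi$ on $T$, and then the rest of $\pi$. These stages give the factors of each summand from left to right: the weight, then $\tilde P_q$, then $\bar J_q$ or $J^*$. Conditioning on $Z$ alone, as in the original proof, leaves membership in $T$ random at every later step. Here membership is settled in the first stage, and no terms need to be regrouped at the end.

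\vspace{0.1in}

\citet{One} also remark that the bias tends to zero as $D\to\infty$ with $a,f$ fixed. The same conditioning gives a rate (Appendix~\ref{sec:cor}).

\begin{corollary}\label{cor}
For all $K\leq D$, we have $|\mathbb E[\hat J_{\pi,\pi}]-J|\leq f^2/D$.
\end{corollary}

\section{Verification on Small Examples}

The examples below can be checked by hand. They are not used in the proof.

\subsection{Necessity of the Two Repairs}\label{sec:repairs}

Take $D=k=2$ and $\bm v=\bm w$, so that the collision probability is $1$.
\begin{itemize}
\item Let $\bm x=(O,O)$. Then $Z=0$, and $\B_3$ is empty, so (R2) plays no role. For $j=2$ we have $\tilde P_1=0$. For $j=1$ we have $\tilde P_1=\frac12$, $\bar J_1=1$ and $\Psi_1(1)=\frac12$. Formula \eqref{eq:main} gives $\frac12+\frac12=1$. Without (R1), its last sum has two terms and the total is $\frac32$.

\item Let $\bm x=(-,O)$. Formula \eqref{eq:main} has two non-zero terms, at $(i,j)=(2,2)$ and $(1,2)$, each equal to $\frac12$. The second contains the factor $\phi_3(1)=1$. With (R1) but without (R2), this factor becomes $0$ and the total is $\frac12$.
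\end{itemize}

\subsection{Comparison with Direct Enumeration}

Take $D=3$, $k=1$ and $\bm x=(O,\times,-)$. Each $\B_q$ is a singleton, so $Z$ determines $T$, and the three choices of $T$ are equally likely. The table lists the non-zero terms inside the braces of \eqref{eq:main}, together with the permutations $\pi(1)\pi(2)\pi(3)$ that give a collision in \eqref{eq:hash}. Both methods give $\frac56$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
$T$ & \multicolumn{2}{l}{Non-zero terms, labelled by $(i,j)$} & Collisions\\
\midrule
$\{1,2\}$ & $(1,2)$: $\tilde P_1=\frac12$ & $(2,2)$: $\tilde P_2\bar J_2=\frac12$ & $231,\ 321$\\
$\{1,3\}$ & $(1,2)$: $\tilde P_1=\frac12$ & & $213$\\
$\{2,3\}$ & $(2,1)$: $\tilde P_2\bar J_2=\frac12$ & $(3,2)$: $\tilde P_3J^*=\frac12$ & $132,\ 312$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Given the shuffled support, the permutation in C-MinHash-$(\pi,\pi)$ is a pair of independent uniform bijections. The expectation formula of \citet{One}, with its two misprints repaired, follows by multiplying three probabilities. The argument uses nothing about the circulant shift except that it is a fixed bijection, so the formula also holds with any other fixed bijection of $[D]$ in its place.

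\appendix

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

\begin{proof}
Call the arguments of $\pi$ \emph{points} and its values \emph{slots}. Put
\begin{align*}
U=\B_1\cup\B_2,\qquad M=\pi(U),\qquad T=\{t:t^*\in M\}.
\end{align*}
The injective map $u\mapsto\pi(\pi(u)^\#)$ sends $U$ onto $\pi(T)$, and the hashes collide exactly when its minimum over $U$ is attained in $\B_1$. Hence
\begin{align}\label{eq:split}
P[h_k(\bm v)=h_k(\bm w)]=\sum_{i,j}P[F_{ij},\ \pi^{-1}(i^*)\in\B_1],\qquad
F_{ij}=\{i\in T,\ \pi(i)=j=\min\pi(T)\}.
\end{align}
Fix $i$ and $j$, and let $\A_s(j)\cap\B_q$ be the class of $i$, where $s\in\{-,+\}$. Let $Z$ count the points outside $T$ in each class. Then $r_1,r_2,r_3$ count the points of $T$ in $\B_1,\B_2,\B_3$. Of the slots greater than $j$, exactly $b_0$ lie outside $M$, and $c=D-j-b_0$ lie in $M$. Write $r=r_1+r_2$ and $e=\one\{q\neq3\}$.

\vspace{0.1in}
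\noindent\textbf{Stage 1: the set $T$.}
As $T$ is a uniform $f$-subset of $[D]$, the vector $Z$ has mass function $P_j$. Since $\pi(U)=M$, the event $F_{ij}$ requires the event
\begin{align*}
C=\big\{i\in T,\ \ \one\{j^\#\in T\}=e\big\}.
\end{align*}
Given $Z$, the complement of $T$ meets the six classes in independent uniform subsets of the given sizes. The class of $j^\#$ is $\A_-(j)\cap\B_p$. If $i^*\neq j$, the points $i$ and $j^\#$ are distinct, and examining them in this order gives
\begin{align}\label{eq:s1}
P[C\mid Z]=\Big(1-\frac{z_{s,q}}{n_{s,q}(j)}\Big)\,
\phi_q\Big(\frac{z_{-,p}}{n_{-,p}(j)-\one\{(s,q)=(-,p)\}}\Big).
\end{align}

\noindent\textbf{Stage 2: the values of $\pi$ on $T$.}
Given $T$, the restrictions $\pi:U\to M$ and $\pi:\B_3\to[D]\setminus M$ are independent uniform bijections. So $\pi(T)$ is uniform among the $\binom fr\binom{D-f}{r_3}$ sets with $r$ slots in $M$ and $r_3$ slots outside $M$. On $C$ we have $\one\{j\in M\}=e$, so exactly $\binom c{r-e}\binom{b_0}{r_3-1+e}$ of these sets have minimum $j$. Given such a set, $\pi(i)=j$ has probability $1/r$ if $e=1$, and $1/r_3$ if $e=0$. Thus
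\begin{align}\label{eq:s2}
P[F_{ij}\mid T]=\one\{C\}\,\tilde P_q .
\end{align}

\noindent\textbf{Stage 3: the remaining values.}
Condition on $T$ and $F_{ij}$, assuming that \eqref{eq:s2} is positive, and suppose $i^*\neq j$. The slot $i^*$ lies in $M$, so it is taken by a point of $U\setminus\{i\}$. The $r-e$ points of $(T\cap U)\setminus\{i\}$ are injected uniformly into the $c$ slots of $M$ greater than $j$. Each of them therefore takes $i^*$ with probability $\theta=\one\{i^*>j\}/c$, and $r_1-\one\{q=1\}$ of them lie in $\B_1$. If none of them takes $i^*$, then a uniform point of $U\setminus T$ does, and it lies in $\B_1$ with probability $(a-r_1)/(f-r)=J^*$. Thus
\begin{align}\label{eq:s3}
P[\pi^{-1}(i^*)\in\B_1\mid T,F_{ij}]=\theta\,(r_1-\one\{q=1\})+\big(1-\theta\,(r-e)\big)J^*,
\end{align}
which is $\bar J_q$ for $i^*>j$ and $J^*$ for $i^*<j$.

\vspace{0.1in}

Both $\tilde P_q$ and the right side of \eqref{eq:s3} depend on $T$ only through $Z$. So for $i^*\neq j$, the $(i,j)$ term of \eqref{eq:split} is the $P_j$-average of the product of \eqref{eq:s1}, $\tilde P_q$ and \eqref{eq:s3}. This product is the summand for $i$ in $\Psi_q(j)$.

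If $i^*=j$, then $\pi^{-1}(i^*)=i$ on $F_{ij}$, so a collision occurs exactly when $q=1$. In that case $C=\{i\in T\}$ has probability $1-z_{-,1}/n_{-,1}(j)$ given $Z$, and \eqref{eq:s2} gives the last sum in \eqref{eq:main}.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{sec:cor}

\begin{proof}
Fix $k$, and condition on a value of $T$ disjoint from $U$. The point $i\in T$ that minimizes $\pi$ is then determined by the restriction of $\pi$ to $\B_3$, which is independent of the uniform bijection $U\to M$. So $\pi^{-1}(i^*)$ is uniform on $U$, and the conditional collision probability is $J$. The absolute bias of the $k$-th indicator is therefore at most $P[T\cap U\neq\emptyset]\leq\mathbb E|T\cap U|=f^2/D$. Averaging over $k$ finishes the proof.
\end{proof}

\end{document}
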